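# Exactly Truthful Learning from Samples: Equivalence to Label Noise and Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who supplies training labels and cares about the trained model may do better by labeling with a function other than its own. Sampling error alone creates this incentive, and the known general guarantees for strategyproof learning from samples only make it small. We determine when it can be removed exactly and without payments, for regression with bounded labels, squared loss and a known nonatomic input distribution. We treat two protocols: *(i)* the agent sees the whole sample before answering, and *(ii)* the agent commits to one labeling rule. In the first, no truthful learner beats a fixed predictor. In the second, truthfulness costs as much as label noise. Every truthful learner has the same risk on clean labels as on random one-bit labels. Conversely, a truthful learner matches the one-bit risk of any learner with $n$ labels, on all targets bounded by $1/2$ at once, up to an additive $O(1/n)$ and universal factors in the risk and the expected sample size. In particular, *(i)* one can truthfully aggregate $M$ predictors with excess risk $8\log M/n$, but *(ii)* truthfulness changes the scaling law of noiseless Lipschitz regression in dimension $D$ from $n^{-2/D}$ to $n^{-2/(D+2)}$.

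## 1 Introduction

Labels often come from someone with a stake in the result: a user who trains a personal recommender, an expert whose judgments are being automated, or the owner of a teacher model that is being distilled. Honest labeling can be suboptimal even when this agent wants exactly what the learner wants, namely an accurate copy of the agent's function. A learner that shrinks its estimate rewards exaggeration, and a learner that is confused by fine detail rewards simplification. The labels then stop recording what the agent believes, which matters when they are audited or reused.

Let $f$ be the agent's private function and $\rho$ the input distribution. The learner draws about $n$ inputs, the agent labels them with a function $g$ of its choice, and the learner returns a predictor $\hat f_g$. The learner is *truthful* if

$$
\mathbb E\|\hat f_f-f\|_{L^2(\rho)}^2\le \mathbb E\|\hat f_g-f\|_{L^2(\rho)}^2\qquad\text{for all } f,g. \tag{1}
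$$

Since Dekel et al. (2010), general incentive guarantees for sampled data have allowed an additive slack $\varepsilon$ in such inequalities. To our knowledge, the following questions have remained open even for one agent. *(i)* Can (1) hold exactly for a learner that selects among exponentially many models? *(ii)* How many labels are needed to learn a given class truthfully? *(iii)* Can truthfulness change the exponent of the learning curve? *(iv)* Does it matter whether the agent sees the sample before answering?

**Main contributions.** We answer these questions by comparing the risk $\mathcal R(f)$ on clean labels with the risk $\mathcal R^\pm(f)$ on labels in $\{-1,1\}$ with conditional mean $f(x)$. The comparison runs in both directions:

1. Every truthful learner satisfies $\mathcal R(f)=\mathcal R^\pm(f)$ for all $f$.
2. For every learner with $n$ labels and one-bit risk $\mathcal R^\pm$, some truthful learner with $256n$ expected labels has risk at most $68\,\mathcal R^\pm(f)+17/n$ for all $f$ bounded by $1/2$.

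Section 3 constructs a truthful aggregation rule, which answers the first question. Section 4 proves the first direction and derives the change of exponent. It also shows that exact truthfulness rules out learning when the agent sees the sample. Section 5 proves the second direction and characterizes the truthful minimax risk.

Our general construction is information-theoretic. It uses a Poisson number of labels, returns an improper predictor, and is not computationally efficient. For linear models we give an efficient version with a fixed sample size. For finite dictionaries we show that unlabeled samples can replace knowledge of $\rho$.

### 1.1 Related work

**Strategyproof learning.** Dekel et al. (2010) introduce regression with strategic labelers, and Meir et al. (2012) study classification. Their general results for sampled points are approximate or rest on behavioral assumptions. Exact guarantees are known when each agent owns one public point and cares about the prediction there (Dekel et al., 2010; Chen et al., 2018). Huang et al. (2026) determine the optimal approximation ratios for linear regression in that setting. Our agent cares about unseen points, so sampling error enters its loss.

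Echenique and Prasad (2020) ask what governs the complexity of incentive compatible learning in a model of preference queries, where their fast general-belief algorithm is approximately truthful. Eliaz and Spiegler (2019) study misreported covariates at prediction time. For ridgeless regression, Ildiz et al. (2024) show that labels which omit weak features can outperform the true labels. The deviation in our lower bound is of this kind, and we use it against arbitrary learners.

**Exact incentives from samples.** The closest exact result is due to Dughmi et al. (2017). Using payments and Bernoulli factories, they choose among $M$ alternatives with additive loss $\varepsilon$ in expected time $O(M^2(\log M/\varepsilon)^5)$. Each of their samples concerns one alternative. In regression, we obtain exact truthfulness with $8\log M/\varepsilon$ expected labels and no payments.

We use the tangent-plane argument for truthfulness (Rochet, 1987) and entropy charges for exponential weights (Huang and Kannan, 2012). Like Chen et al. (2023), we use added noise in place of money.

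**Aggregation and Gaussian comparison.** The analysis of exponential weights through Stein's identity is due to Leung and Barron (2006). Our packing arguments follow the local entropy method (Birgé, 1983; Yang and Barron, 1999; Neykov, 2023). The usual comparisons of regression with Gaussian noise are asymptotic (Brown and Low, 1996), so they do not preserve an exact inequality such as (1). We instead use the classical fact that Gaussian and Poisson spaces share a Fock space structure (see Last and Penrose, 2011), and we prove the form of it that we need.

## 2 Problem setup

**Notation.** Let $(\mathcal X,\rho)$ be a probability space with $L^2(\rho)$ separable. We write $\|\cdot\|$ for the $L^2(\rho)$ norm and $|\cdot|$ for the Euclidean norm. Logarithms are natural, all functions are measurable, and $n\ge1$ is an integer.

**Stage 1: The agent.** The agent's *type* is a function $f:\mathcal X\to[-1,1]$. Knowing the learner and $\rho$, the agent chooses a *labeling rule*, that is, a Markov kernel $\pi$ from $\mathcal X$ to $[-1,1]$. We write $g_\pi(x)$ for the mean of $\pi(\cdot\mid x)$. We identify a function $g$ with the rule $y=g(x)$.

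**Stage 2: The learner.** A learner with *budget* $n$ first draws a sample size $N$ with $\mathbb EN\le n$. It then draws $x_1,\dots,x_N$ i.i.d. from $\rho$ and receives conditionally independent labels $y_i\sim\pi(\cdot\mid x_i)$. Using private randomness, it outputs $\hat f\in L^2(\rho)$. The learner knows $\rho$, except in Section 3.1. The agent's loss and the learner's risk are

$$
\mathcal L(\pi;f):=\mathbb E\|\hat f-f\|^2\in[0,\infty],\qquad \mathcal R(f):=\mathcal L(f;f).
$$

**Definition 1.** A learner is *$\varepsilon$-truthful* if $\mathcal R(f)\le\mathcal L(\pi;f)+\varepsilon$ for every type $f$ and every rule $\pi$. It is *truthful* if this holds with $\varepsilon=0$.

We will ask for accuracy only on a class $\mathcal F$, but we ask for truthfulness on all types. The agent's function need not belong to the class that the learner has in mind.

**Reference 1: One-bit labels.** Let $\pi_f$ return $+1$ with probability $(1+f(x))/2$ and $-1$ otherwise. The *one-bit risk* is $\mathcal R^\pm(f):=\mathcal L(\pi_f;f)$. It is the risk in an ordinary noisy regression problem.

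**Reference 2: The batch protocol.** Here the agent sees $(x_1,\dots,x_N)$ and then chooses all labels, possibly at random. We write $\mathcal L(s;f)$ for the loss of such a strategy $s$. A learner is *batch-truthful* if $\mathcal R(f)\le\mathcal L(s;f)$ for all $f$ and $s$.

## 3 Analysis for finite dictionaries

Let $V\subset L^2(\rho)$ have an orthonormal basis $\phi=(\phi_1,\dots,\phi_d)$. We identify $V$ with $\mathbb R^d$ and write $\theta_g$ for the projection of $g$ onto $V$. Our learners round each label independently to $b_i\in\{-1,1\}$ with conditional mean $y_i$, and they form $z_i:=b_i\phi(x_i)$. Under any rule $\pi$,

$$
\mathbb E z_i=\theta_{g_\pi},\qquad \mathbb E z_iz_i^\top=I_d. \tag{2}
$$

Thus the agent controls the mean of $z_i$ but not its second moment. For a linear model, one small correction then suffices.

**Proposition 1.** *Let $N=n\ge2$, and let $\omega$ be an independent uniform sign. The learner*

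$$
\hat f=\Big(1+\frac{\omega}{\sqrt{n-1}}\Big)\frac1n\sum_{i=1}^nz_i
$$

*has loss $\mathcal L(\pi;f)=\|f-\theta_{g_\pi}\|^2+d/(n-1)$. In particular, it is truthful.*

This learner pays for every dimension. To pay only $\log M$ for $M$ candidates, a learner must favor the candidates that fit the data. Its bias and variance then depend nonlinearly on the report. The next theorem shows that the resulting incentives can be cancelled exactly.

**Theorem 1 (Truthful aggregation).** *Let $f_1,\dots,f_M\in L^2(\rho)$ and $a_1,\dots,a_M\in\mathbb R$ satisfy*

$$
\sup_{u\in L^2(\rho)}\ \sum_{j=1}^M\exp\Big(-\frac n{16}\|f_j-u\|^2-\frac n8a_j\Big)\le1. \tag{3}
$$

*There is a truthful learner with $N\sim\mathrm{Poisson}(n)$ such that, for every type $f$,*

$$
\mathcal R(f)\le\min_j\big\{\|f-f_j\|^2+a_j\big\}.
$$

The choice $a_j=8\log M/n$ always satisfies (3). This order is optimal for aggregation with noisy labels even without incentive constraints (Tsybakov, 2003). In general, (3) charges only for candidates that lie near one another, which we exploit in Section 5.

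The construction has two steps. First, take $V=\operatorname{span}(f_1,\dots,f_M)$ and suppose that the report is observed in Gaussian noise. Put $\lambda=8/n$, and for $y\in V$ define

$$
\begin{aligned}
c_j(y)&=\|f_j\|^2-2\langle y,f_j\rangle+a_j, &\psi(y)&=-\lambda\log\sum_je^{-c_j(y)/\lambda},\\
w_j(y)&=e^{(\psi(y)-c_j(y))/\lambda}, & m(y)&=\sum_jw_j(y)f_j,\\
v(y)&=\sum_jw_j(y)\|f_j-m(y)\|^2,\qquad & p(y)&=\frac{v(y)}2+\sum_jw_j(y)\big(a_j+\lambda\log w_j(y)\big).
\end{aligned}
$$

Here $m$ is the exponentially weighted average, and $p$ is the variance of the noise that we will add to it. Both are bounded and continuous.

**Proposition 2.** *Under (3), we have $p\ge0$. Let $Y\sim\mathcal N(\theta,I_d/n)$ and $\Psi(\theta)=\mathbb E\psi(Y)$. For every $f\in L^2(\rho)$,*

$$
\mathbb E\big[\|m(Y)-f\|^2+p(Y)\big]=\|f\|^2+\Psi(\theta)+\langle\nabla\Psi(\theta),\theta_f-\theta\rangle. \tag{4}
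$$

*The right side is minimized at $\theta=\theta_f$, where it is at most $\min_j\{\|f-f_j\|^2+a_j\}$.*

Second, we carry this rule over to the sample. Squared loss depends on two moments of the output, so it is enough to reproduce those. For $F:\mathbb R^d\to\mathbb R$ of at most exponential growth, let $\Phi_F(t)=\mathbb EF(t+\xi/\sqrt n)$ with $\xi\sim\mathcal N(0,I_d)$. This function is smooth. Define the statistic

$$
TF:=\prod_{i=1}^N\Big(1+\frac1n\partial_{z_i}\Big)\Phi_F(t)\,\Big|_{t=0}, \tag{5}
$$

where $\partial_z$ is the derivative in direction $z$.

**Proposition 3 (Exact transfer).** *Let $z_1,z_2,\dots$ be i.i.d. with $\mathbb Ez_i=\theta$ and $\mathbb Ez_iz_i^\top=I_d$. Let $N\sim\mathrm{Poisson}(n)$ be independent of them, and let $Y\sim\mathcal N(\theta,I_d/n)$. For every bounded $F$,*

$$
\mathbb E[TF]=\mathbb EF(Y),\qquad \mathbb E[(TF)^2]=\mathbb E[F(Y)^2].
$$

The map $T$ does not depend on $\theta$, and by (2) the proposition applies to every report. The learner of Theorem 1 is

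$$
\hat f=Tm+\omega\cdot T(\sqrt p)\cdot\mathbf 1. \tag{6}
$$

Here $T$ acts on $m$ coordinatewise, $\omega$ is an independent uniform sign, and $\mathbf 1$ is the constant function. We transfer $\sqrt p$ rather than $p$ because $T$ need not preserve positivity. All proofs for this section are in Appendix A.

### 3.1 Unknown input distribution

The learner (6) depends on $\rho$ only through the Gram matrix of the dictionary. Substituting an estimate of this matrix would lose exactness, but a randomized correction restores it.

**Proposition 4.** *Let $f_1,\dots,f_M:\mathcal X\to[-1,1]$. There is a learner that does not know $\rho$ and uses $\mathrm{Poisson}(n)$ labeled inputs and almost surely finitely many unlabeled inputs. For every $\rho$, it is truthful and satisfies*

$$
\mathcal R(f)\le\min_j\|f-f_j\|^2+\frac{8\log M+2}{n}\qquad\text{for every type }f.
$$

## 4 Limits of truthful learning and scaling laws

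The learners of Section 3 begin by turning clean labels into random bits. This may look wasteful, but no truthful learner can benefit from the discarded precision.

**Theorem 2.** *Let $\rho$ be nonatomic. Every $\varepsilon$-truthful learner satisfies $\mathcal R^\pm(f)\le\mathcal R(f)+\varepsilon$ for every type $f$. Every truthful learner satisfies $\mathcal R(f)=\mathcal R^\pm(f)$.*

The proof considers a type $h$ with values $\pm1$ that oscillates rapidly and averages locally to $f$. Its honest labels look like one-bit labels of $f$. This is the familiar imitation of randomness by a fine deterministic function (Dvoretzky et al., 1951). The learner cannot predict the oscillation, so the agent gives up almost nothing by omitting it and reporting $f$. Any advantage of clean labels therefore becomes a reward for lying.

The same argument settles the batch protocol.

**Theorem 3.** *Let $\rho$ be nonatomic. For every batch-truthful learner there is a fixed $f_0\in L^2(\rho)$ such that $\mathcal R(f)\ge\|f-f_0\|^2$ for every type $f$.*

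So when the agent sees the sample, a positive slack is necessary for any learning without payments. When the agent commits to a rule, learning is possible, but the exponent can change.

**Corollary 1 (Scaling law).** *Let $\rho$ be uniform on $[0,1]^D$, and let $\mathcal F$ be the $1$-Lipschitz functions with values in $[-1/2,1/2]$. For $n\ge2$, the following hold with constants depending only on $D$.*

1. *The nearest-neighbor rule has $\sup_{\mathcal F}\mathcal R=O(n^{-2/D})$.*
2. *Every $\varepsilon$-truthful learner with budget $n$ has $\varepsilon+\sup_{\mathcal F}\mathcal R=\Omega(n^{-2/(D+2)})$.*
3. *A truthful learner with exactly $n$ labels has $\sup_{\mathcal F}\mathcal R=O(n^{-2/(D+2)})$.*

The second part shows that the loss persists under approximate truthfulness. A learner that attains the noiseless rate offers some agent a gain from lying that is polynomially larger than that rate. The proofs are in Appendix B.

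## 5 Risk characterization for general classes

We now show that label noise is the only obstruction, up to constants.

**Theorem 4.** *Fix any $\rho$ and any learner with budget $n$ and one-bit risk $\mathcal R_0^\pm$. There is a truthful learner with $N\sim\mathrm{Poisson}(256n)$ such that*

$$
\mathcal R(f)\le68\,\mathcal R_0^\pm(f)+\frac{17}n\qquad\text{for all }f:\mathcal X\to[-1/2,1/2].
$$

The bound holds at all targets simultaneously. It therefore preserves whatever adaptation to unknown smoothness or sparsity the original learner has. The proof applies Theorem 1 to nets of the sublevel sets of $\mathcal R_0^\pm$. The original learner can distinguish the points of each net, and this forces condition (3).

For a class $\mathcal F$, define the minimax risks over learners with budget $n$:

$$
\mathcal M^{\rm tr}_n(\mathcal F)=\inf_{\text{truthful learners}}\ \sup_{f\in\mathcal F}\mathcal R(f),\qquad \mathcal M^\pm_n(\mathcal F)=\inf_{\text{all learners}}\ \sup_{f\in\mathcal F}\mathcal R^\pm(f).
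$$

**Corollary 2.** *Let $\rho$ be nonatomic, and let $\mathcal F$ be a nonempty class of functions into $[-1/2,1/2]$. Then*

$$
\mathcal M_n^\pm(\mathcal F)\le\mathcal M_n^{\rm tr}(\mathcal F),\qquad \mathcal M^{\rm tr}_{256n}(\mathcal F)\le68\,\mathcal M_n^\pm(\mathcal F)+\frac{17}n.
$$

*If $\mathcal F$ is convex, then $\mathcal M_n^{\rm tr}(\mathcal F)\le C\,\mathcal M_n^\pm(\mathcal F)$ for a universal constant $C$.*

Minimax rates for binary regression can thus be read as rates for truthful noiseless regression. The proofs are in Appendix C.

## 6 Concluding remarks

We have characterized exactly truthful regression from sampled labels. It is impossible against an agent who sees the whole sample. Against an agent who commits to a labeling rule, it is as hard as learning from one-bit labels, up to the constants and additive term of Theorem 4.

Three questions remain. The first is whether Theorem 1 holds with a deterministic sample size, or with a polynomial-time learner. The second is whether Theorem 4 holds without knowledge of $\rho$, as Proposition 4 shows for finite dictionaries. The third concerns classification and log loss, where predictions must be probabilities and the transfer (5) does not apply.

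## References

- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.
- L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24, 1996.
- Y. Chen, C. Podimata, A. D. Procaccia, and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.
- Y. Chen, X. Zhu, and K. Kandasamy. Mechanism design for collaborative normal mean estimation. *NeurIPS*, 2023.
- O. Dekel, F. Fischer, and A. D. Procaccia. Incentive compatible regression learning. *J. Comput. Syst. Sci.*, 76:759–777, 2010.
- S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22, 1951.
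- F. Echenique and S. Prasad. Incentive compatible active learning. *ITCS*, 2020.
- K. Eliaz and R. Spiegler. The model selection curse. *AER: Insights*, 1, 2019.
- Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.
- Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. *FOCS*, 2012.
- M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, and S. Oymak. High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. arXiv:2410.18837, 2024.
- M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4, 1994.
- G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*, 150, 2011.
- G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 52, 2006.
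- R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artif. Intell.*, 186:123–156, 2012.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 69, 2023.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*, 16, 1987.
- A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Yang and A. R. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

## A Proofs for Section 3

**Proof of Proposition 1.** Let $\theta=\theta_{g_\pi}$ and $\bar z=n^{-1}\sum_iz_i$. By (2), $\mathbb E\bar z=\theta$ and $\mathbb E|\bar z|^2=(1-1/n)|\theta|^2+d/n$. The random factor has mean $1$ and second moment $n/(n-1)$. Hence $\mathbb E\hat f=\theta$ and $\mathbb E\|\hat f\|^2=|\theta|^2+d/(n-1)$, which gives the formula. Truthfulness follows because $\theta_f$ is the point of $V$ nearest to $f$. ∎

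**Proof of Proposition 2.** For a positive probability vector $w$ and real numbers $e_j$, Jensen's inequality gives

$$
\sum_jw_j(e_j+\lambda\log w_j)\ge-\lambda\log\sum_j\exp(-e_j/\lambda).
$$

Take $w=w(y)$ and $e_j=\frac12\|f_j-m(y)\|^2+a_j$. The left side is $p(y)$. The right side is nonnegative by (3) with $u=m(y)$.

Differentiation gives $\nabla\psi=-2m$ and $\nabla w_j=(2/\lambda)w_j(f_j-m)$. Therefore $\operatorname{div}m=(2/\lambda)v=nv/4$. These derivatives are bounded. Differentiation under the expectation and Gaussian integration by parts then yield

$$
\nabla\Psi(\theta)=-2\,\mathbb Em(Y),\qquad \mathbb E\langle Y-\theta,m(Y)\rangle=\frac1n\mathbb E\operatorname{div}m(Y)=\frac14\mathbb Ev(Y). \tag{7}
$$

For each $j$ we have $\psi=c_j+\lambda\log w_j$. Average this identity with weights $w_j$ and use $\sum_jw_j\|f_j\|^2=\|m\|^2+v$. This gives

$$
\psi(y)=\|m(y)\|^2+p(y)+\tfrac12v(y)-2\langle y,m(y)\rangle.
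$$

On taking expectations, the terms in $v$ cancel by (7), and we obtain

$$
\mathbb E\big[\|m(Y)\|^2+p(Y)\big]=\Psi(\theta)-\langle\nabla\Psi(\theta),\theta\rangle.
$$

Adding $\|f\|^2-2\langle f,\mathbb Em(Y)\rangle=\|f\|^2+\langle\nabla\Psi(\theta),\theta_f\rangle$ proves (4).

The function $\psi$ is concave, and hence so is $\Psi$. A concave function lies below its tangent planes. Thus (4) is at least $\|f\|^2+\Psi(\theta_f)$, with equality at $\theta=\theta_f$. Finally, Jensen's inequality gives $\Psi(\theta_f)\le\psi(\theta_f)\le\min_jc_j(\theta_f)$, and $\|f\|^2+c_j(\theta_f)=\|f-f_j\|^2+a_j$. ∎

**Proof of Proposition 3.** Let $\gamma_\theta=\mathcal N(\theta,I_d/n)$. For $h\in\mathbb R^d$, put $F_h(y)=\exp(\langle h,y\rangle-|h|^2/(2n))$. Then $\Phi_{F_h}(t)=e^{\langle h,t\rangle}$, so

$$
TF_h=\prod_{i=1}^N\big(1+\langle h,z_i\rangle/n\big).
$$

For integrable $q$, the Poisson law gives $\mathbb E\prod_{i\le N}q(z_i)=\exp(n(\mathbb Eq(z_1)-1))$. Using the two moments of $z_1$, we find

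$$
\mathbb E[TF_h\,TF_{h'}]=\exp\Big(\langle h+h',\theta\rangle+\frac{\langle h,h'\rangle}n\Big)=\int F_hF_{h'}\,d\gamma_\theta.
$$

Thus $T$ preserves inner products on $\mathcal E=\operatorname{span}\{F_h:h\in\mathbb R^d\}$. Since $TF_0=F_0=1$, it also preserves means there.

The space $\mathcal E$ is dense in $L^2(\gamma_\theta)$. Indeed, if $F$ is orthogonal to $\mathcal E$, then the signed measure $F\gamma_\theta$ has an identically zero Laplace transform, so $F=0$.

Now fix $N,z_1,\dots,z_N$. Differentiating the Gaussian density in (5) shows that

$$
TF=\int FH\,d\gamma_0=\int F\,H\,\frac{d\gamma_0}{d\gamma_\theta}\,d\gamma_\theta
$$

for a polynomial $H$ that does not depend on $F$. The function $H\,d\gamma_0/d\gamma_\theta$ lies in $L^2(\gamma_\theta)$. So, for each sample, $F\mapsto TF$ is continuous in the $L^2(\gamma_\theta)$ norm.

Given a bounded $F$, choose $F^{(k)}\in\mathcal E$ converging to $F$ in $L^2(\gamma_\theta)$. The statistics $TF^{(k)}$ are Cauchy in mean square, and they converge to $TF$ for every sample. Hence they converge to $TF$ in mean square, and both moment identities pass to the limit. ∎

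**Proof of Theorem 1.** Fix a rule $\pi$ and let $Y\sim\mathcal N(\theta_{g_\pi},I_d/n)$. The sign $\omega$ is centered and $\|\mathbf 1\|=1$. By (2) and Proposition 3, the learner (6) therefore has

$$
\mathcal L(\pi;f)=\mathbb E\|Tm-f\|^2+\mathbb E\big[(T\sqrt p)^2\big]=\mathbb E\big[\|m(Y)-f\|^2+p(Y)\big].
$$

The honest rule has $\theta_{g_\pi}=\theta_f$. Proposition 2 now gives both claims. ∎

**Proof of Proposition 4.** *Step 1: Unbiased estimation.* We use a Bernstein-polynomial device in the style of Keane and O'Brien (1994). Suppose that we can flip $r$ coins with unknown biases $\mu\in[0,1]^r$. Let $q$ be a continuous vector-valued function on $[0,1]^r$, and let $\eta>0$.

Write $\hat\mu_\ell$ for the empirical frequencies after $\ell$ flips of each coin. Uniform continuity and Chebyshev's inequality give $\sup_\mu\mathbb E|q(\hat\mu_\ell)-q(\mu)|^2\to0$ for every continuous $q$. Starting from $q_0=q$, we can therefore choose $\ell_k$ and define $q_{k+1}$ so that

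$$
\sup_\mu\mathbb E|q_k(\hat\mu_{\ell_k})-q_k(\mu)|^2\le(\eta2^{-k-1})^2,\qquad q_{k+1}(\mu)=q_k(\mu)-\mathbb Eq_k(\hat\mu_{\ell_k}).
$$

Each $q_k$ is continuous, and $|q_k|\le\eta2^{-k}$ for $k\ge1$. Draw an independent $J\ge1$ with $\mathbb P(J=k)=2^{-k}$, and set

$$
\hat q=q(\hat\mu_{\ell_0})+2^Jq_J(\hat\mu_{\ell_J}).
$$

By telescoping, $\mathbb E\hat q=q(\mu)$. Moreover, $\hat q$ lies within $\eta$ of the range of $q$, and $\mathbb E|\hat q-q(\mu)|^2\le4\eta^2$. Its second moments are uniformly convergent series of polynomials in $\mu$, so they are continuous.

*Step 2: Dependence on the Gram matrix.* Consider (6) with $a_j=a=(8\log M+1)/n$. Let $G_{jk}=\langle f_j,f_k\rangle$. This matrix lies in the compact convex set $\mathcal K$ of positive semidefinite matrices with entries in $[-1,1]$. In the coordinates $u_j=\langle y,f_j\rangle$,

$$
w_j\propto e^{(2u_j-G_{jj})/\lambda},\qquad p=\frac12\Big(\sum_jw_jG_{jj}-w^\top Gw\Big)+a+\lambda\sum_jw_j\log w_j\ge\frac1n.
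$$

These formulas define $w$ and $\sqrt p$ on all of $\mathbb R^M\times\mathcal K$. Their $u$-derivatives are jointly continuous and have polynomial growth in $u$, uniformly in $G$.

The map $y\mapsto u$ sends $\xi$ to a vector with law $\mathcal N(0,G)$. Almost surely it sends $z_i$ to $\tilde z_i=b_i(f_j(x_i))_{j\le M}$, which is known without $\rho$. For $F=w_j$ or $F=\sqrt p$, the chain rule gives

$$
TF=\prod_{i=1}^N\Big(1+\frac1n\partial_{\tilde z_i}\Big)\mathbb EF\big(u+G^{1/2}\xi'/\sqrt n;\,G\big)\Big|_{u=0},\qquad \xi'\sim\mathcal N(0,I_M).
$$

By dominated convergence, this is continuous in $G$. So, given the rounded labeled sample, (6) equals $\sum_j\alpha_j(G)f_j+\omega\,\tau(G)\mathbf 1$ for known continuous functions $\alpha$ and $\tau$.

*Step 3: Removing $G$.* An unlabeled input yields a coin of bias $(1+G_{jk})/2$ by randomly rounding $f_j(x)f_k(x)$. Continuous functions on $\mathcal K$ extend to all matrices, with the same range, through the nearest-point projection. Thus Step 1 applies to them.

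Construct an unbiased estimate $\hat\alpha$ of $\alpha(G)$. Take $\eta$ so small that the continuous function

$$
\nu(G):=\mathbb E\big[(\hat\alpha-\alpha)^\top G(\hat\alpha-\alpha)\big]
$$

is at most $1/(2n)$ on $\mathcal K$. Next apply Step 1 with $\eta=1/(2n)$ to $\tau^2+1/n-\nu\ge1/(2n)$. This gives an unbiased estimate $\hat t\ge0$.

Output $\sum_j\hat\alpha_jf_j+\omega\sqrt{\hat t}\,\mathbf 1$. Given the rounded labeled sample, its loss exceeds that of (6) by exactly $1/n$, for every type. Theorem 1 completes the proof. ∎

## B Proofs for Section 4

Both theorems follow from one lemma.

**Lemma 1.** *Let $\rho$ be nonatomic. Fix a learner with budget $n$ and a labeling rule or batch strategy $s$. Suppose that $\mathcal R(h)\le\mathcal L(s;h)+\varepsilon$ for all $h:\mathcal X\to\{-1,1\}$. Then $\mathcal R^\pm(f)\le\mathcal L(s;f)+\varepsilon$ for every type $f$.*

**Proof.** We may assume $\mathcal L(s;f)<\infty$. Since $\rho$ is nonatomic, there are nested partitions of $\mathcal X$ whose $k$-th member has $2^k$ cells of equal mass. Fix $k$, and give each cell $C$ an independent variable $U_C$ uniform on $[-1,1]$. For $x\in C$, put $h(x)=1$ if $U_C\le f(x)$ and $h(x)=-1$ otherwise. Then $\mathbb Eh(x)=f(x)$. Let $\sigma^2=\mathbb E\|h-f\|^2\le1$.

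Under $s$, the output is independent of $h$. Hence

$$
\mathbb E_h\mathcal L(s;h)=\mathcal L(s;f)+\sigma^2. \tag{8}
$$

Now let the agent report $h$ honestly. Let $A$ be the union of the cells that contain sample points, so that $\rho(A)\le N2^{-k}$. Let $\mathcal G$ be the $\sigma$-field generated by $N$, the inputs, the learner's randomness, and the variables $U_C$ of those cells.

The output is $\mathcal G$-measurable, and $\mathbb E[h-f\mid\mathcal G]=(h-f)\mathbf 1_A$. Also $\|(h-f)\mathbf 1_A\|^2\le4N2^{-k}$. For $t\in(0,1)$ it follows that

$$
\begin{aligned}
\mathbb E\big[\|\hat f-h\|^2\mid\mathcal G\big]&=\|\hat f-f\|^2-2\langle\hat f-f,(h-f)\mathbf 1_A\rangle+\mathbb E\big[\|h-f\|^2\mid\mathcal G\big]\\
&\ge(1-t)\|\hat f-f\|^2-\frac{4N2^{-k}}t+\mathbb E\big[\|h-f\|^2\mid\mathcal G\big].
\end{aligned}
$$

Let $E_k$ be the event that the inputs lie in distinct cells. Given inputs in $E_k$, the labels $h(x_i)$ are independent with laws $\pi_f(\cdot\mid x_i)$. Taking expectations gives

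$$
\mathbb E_h\mathcal R(h)\ge(1-t)\,\mathbb E_{\pi_f}\big[\|\hat f-f\|^2\mathbf 1_{E_k}\big]-\frac{4n2^{-k}}t+\sigma^2. \tag{9}
$$

By the hypothesis and (8), the left side of (9) is at most $\mathcal L(s;f)+\sigma^2+\varepsilon$. Cancel $\sigma^2$. The events $E_k$ increase, and $\mathbb P(E_k^c\mid N)\le N^22^{-k}\to0$. Monotone convergence now yields $(1-t)\mathcal R^\pm(f)\le\mathcal L(s;f)+\varepsilon$. Let $t\to0$. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $s=f$. When $\varepsilon=0$, the reverse inequality $\mathcal R(f)\le\mathcal L(\pi_f;f)$ is a case of Definition 1. ∎

**Proof of Theorem 3.** Consider the learner's output when every label is $+1$. Let $f_0$ be its mean if it has a finite second moment, and let $f_0=0$ otherwise.

First take a type with $|f|<1$ everywhere and $\mathcal R(f)<\infty$. For a sample $x=(x_1,\dots,x_N)$ and labels $y\in\{-1,1\}^N$, let $\ell(x,y)$ be the expectation of $\|\hat f-f\|^2$ over the learner's remaining randomness. Let $s$ answer with the first minimizer of $\ell(x,\cdot)$. Theorem 2 and Lemma 1 give

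$$
\mathcal R(f)=\mathbb E_{\pi_f}\ell(x,y)\le\mathcal L(s;f)=\mathbb E\min_y\ell(x,y).
$$

Under $\pi_f$, every $y$ has positive probability given $x$. Hence $\ell(x,\cdot)$ is constant for almost every $x$. In particular, $\mathcal R(f)$ equals the loss of answering $+1$ everywhere. By Jensen's inequality, this loss is at least $\|f-f_0\|^2$.

For a general type $f$ and $c\in(0,1)$, apply this conclusion to $cf$. Truthfulness and the triangle inequality give

$$
\|cf-f_0\|\le\mathcal R(cf)^{1/2}\le\mathcal L(f;cf)^{1/2}\le\mathcal R(f)^{1/2}+1-c.
$$

Let $c\to1$. ∎

The following packing bound is used here and in Appendix C.

**Lemma 2.** *Fix $r>0$ and a learner with budget $n$. Let $S$ be a nonempty set of functions into $[-1/2,1/2]$ with $\mathcal R^\pm(f)\le r$ for all $f\in S$. If all pairwise distances in $S$ lie in $(4\sqrt r,\Delta]$, then $|S|\le\exp(1+2n\Delta^2)$.*

**Proof.** It suffices to treat finite $S$ with $|S|\ge2$. For signs with means $a,b\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence $(a-b)^2/(1-b^2)$. The laws $P_f$ of the one-bit samples therefore satisfy

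$$
\mathrm{KL}(P_f\,\|\,P_{f'})\le\tfrac43n\|f-f'\|^2. \tag{10}
$$

Decode $\hat f$ to its nearest point in $S$. An error requires $\|\hat f-f\|>2\sqrt r$, which has probability at most $1/4$ by Markov's inequality. Fano's inequality states that the average error probability is at least $1-(\max\mathrm{KL}+\log2)/\log|S|$. Thus $\log|S|\le\frac43(\frac43n\Delta^2+\log2)\le1+2n\Delta^2$. ∎

**Proof of Corollary 1.** *Part 1.* The risk of the nearest-neighbor rule is at most $\mathbb E\min_i|x-x_i|^2$ for an independent uniform $x$. For $t\le\sqrt D$, we have $\mathbb P(\min_i|x-x_i|>t)\le e^{-cnt^D}$. Integration gives $O(n^{-2/D})$.

*Part 2.* Split the cube into $k^D\ge8$ equal open cubes. For each subfamily, the distance to the complement of its union in $\mathbb R^D$ is a member of $\mathcal F$, bounded by $1/(2k)$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{k^D/8}$ subfamilies, any two of which differ in at least $k^D/8$ cubes. The corresponding functions have pairwise distances in $(c/k,1/k]$ for some $c=c(D)>0$.

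If $\sup_{\mathcal F}\mathcal R^\pm\le(c/(4k))^2$, then Lemma 2 gives $k^D\log2/8\le1+2n/k^2$. This fails for $k=\lceil Cn^{1/(D+2)}\rceil$ with $C$ large. Hence $\sup_{\mathcal F}\mathcal R^\pm=\Omega(n^{-2/(D+2)})$, and Theorem 2 gives the claim.

*Part 3.* Apply Proposition 1 to the functions that are constant on each of the $k^D$ cubes. The risk is at most $D/k^2+k^D/(n-1)$. Take $k=\lceil n^{1/(D+2)}\rceil$. ∎

## C Proofs for Section 5

We use the following observation twice. Suppose that every ball of radius $t$ contains at most $Be^{\beta t^2/2}$ points of $S$, for all $t\ge0$. Then, for every $u$,

$$
\sum_{f\in S}e^{-\beta\|f-u\|^2}=\int_0^\infty e^{-s}\,\big|\{f\in S:\beta\|f-u\|^2\le s\}\big|\,ds\le B\int_0^\infty e^{-s/2}\,ds=2B. \tag{11}
$$

**Proof of Theorem 4.** Put $r_k=4^k/n$, and let $K\ge0$ be the first index with $r_K\ge1/4$. For $0\le k<K$, define

$$
\mathcal F_k=\big\{f:\mathcal X\to[-1/2,1/2]\ :\ \mathcal R_0^\pm(f)\le r_k\big\}.
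$$

Let $S_k$ be a maximal subset of $\mathcal F_k$ with pairwise distances greater than $4\sqrt{r_k}$. It is finite by Lemma 2 with $\Delta=1$. Set $S_K=\{0\}$.

Lemma 2 with $\Delta=2t$ shows that a ball of radius $t$ contains at most $e^{1+8nt^2}$ points of $S_k$. By (11) with $\beta=16n$,

$$
\sup_u\sum_{f\in S_k}e^{-16n\|f-u\|^2}\le2e\qquad(0\le k\le K).
$$

Take the disjoint union of the sets $S_k$ as the dictionary, and give each member of $S_k$ the offset $a_j=r_k$. With budget $256n$, the left side of (3) is at most

$$
2e\sum_{k\ge0}e^{-32nr_k}=2e\sum_{k\ge0}e^{-32\cdot4^k}<1.
$$

So Theorem 1 supplies a truthful learner.

Fix $f$ bounded by $1/2$. Let $k<K$ be the first index with $f\in\mathcal F_k$, or let $k=K$ if there is none. Then $r_k\le\max\{1/n,\,4\mathcal R_0^\pm(f)\}$. Some member of $S_k$ has squared distance at most $16r_k$ from $f$. This follows from maximality when $k<K$, and from $\|f\|^2\le1/4\le r_K$ when $k=K$. Therefore

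$$
\mathcal R(f)\le17r_k\le68\,\mathcal R_0^\pm(f)+17/n. \qquad∎
$$

**Proof of Corollary 2.** The first two inequalities follow from Theorems 2 and 4. Now let $\mathcal F$ be convex, and put

$$
r=\max\{2\mathcal M_n^\pm(\mathcal F),\,1/n\},\qquad \delta=4\sqrt r,\qquad Q=1+2n(4\delta)^2\le513\,nr.
$$

Some learner with budget $n$ has one-bit risk at most $r$ on $\mathcal F$. Let $S$ be a maximal subset of $\mathcal F$ with pairwise distances greater than $\delta$. It is finite by Lemma 2.

We claim that every $A\subset S$ of diameter at most $2^{i+2}\delta$ has at most $e^{(i+1)Q}$ points. For $i=0$, this is Lemma 2. For $i\ge1$, take a maximal $A'\subset A$ with pairwise distances greater than $2^i\delta$. Contract $A'$ toward one of its points by the factor $2^{-i}$. The image lies in $\mathcal F$ and has pairwise distances in $(\delta,4\delta]$, so $|A'|\le e^Q$. The balls of radius $2^i\delta$ around $A'$ cover $A$, and each has diameter at most $2^{i+1}\delta$. The claim follows by induction.

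For a ball of radius $t$, apply the claim with $i=\lfloor t/(2\delta)\rfloor$. This is allowed because $2^i\ge i+1\ge t/(2\delta)$. The number of points of $S$ in the ball is thus at most

$$
\exp\Big(Q+\frac{Qt}{2\delta}\Big)\le\exp\Big(Q+\frac{2Q^2}{n\delta^2}+\frac{nt^2}{32}\Big)\le\exp\Big(C_1nr+\frac{nt^2}{32}\Big)
$$

for a universal $C_1$. By (11) with $\beta=n/16$, the dictionary $S$ satisfies (3) with the constant offset $8(C_1nr+\log2)/n$. Since $S$ is a $\delta$-net of $\mathcal F$ and $nr\ge1$, Theorem 1 gives $\mathcal M_n^{\rm tr}(\mathcal F)\le C_2r$ for a universal $C_2\ge1$.

It remains to remove the term $1/n$ from $r$. Let $\Delta$ be the diameter of $\mathcal F$. A learner that always outputs one fixed member of $\mathcal F$ is truthful, so

$$
\mathcal M_n^{\rm tr}(\mathcal F)\le\min\{C_2r,\Delta^2\}\le C_2\max\big\{2\mathcal M_n^\pm(\mathcal F),\ \min\{\Delta^2,1/n\}\big\}. \tag{12}
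$$

By convexity, $\mathcal F$ contains two functions $f,f'$ at distance $t=\frac12\min\{\Delta,n^{-1/2}\}$. By (10) and Pinsker's inequality, $\mathrm{TV}(P_f,P_{f'})\le1/2$. Every output satisfies $\|\hat f-f\|^2+\|\hat f-f'\|^2\ge t^2/2$. Hence every learner has

$$
\mathcal R^\pm(f)+\mathcal R^\pm(f')\ge\frac{t^2}2\big(1-\mathrm{TV}(P_f,P_{f'})\big)\ge\frac{t^2}4.
$$

It follows that $\min\{\Delta^2,1/n\}\le32\,\mathcal M_n^\pm(\mathcal F)$. Substituting this into (12) completes the proof. ∎
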